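# One memoryless switching law for infinitely many input delays: robust limit cycles in two classes of switched affine systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a static state feedback can stabilize a limit cycle of an uncertain discrete-time switched affine system for an unbounded set of constant input delays. The law has no predictor, no clock and no stored input. Two classes of systems are treated: almost every system with at least two Schur stable modes, and an open class of nearly rank-one systems, of dimension at least three, whose modes may all be unstable. For these systems, we prove that one law enforces a given Schur stable cycle, from all initial conditions and with a delay-independent uncertainty margin, if and only if the delays are congruent modulo the period of the cycle. More generally, we determine which assignments of finitely many such cycles to delays a single law can realize. An example with two unstable modes admits one static law that gives convergence to a robust limit cycle for every delay. The proof makes the delay line run a self-stabilizing cellular automaton.

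## I. Introduction

Switched affine systems model power converters and other plants that are controlled by selecting one of finitely many modes. In discrete time, their natural steady state is a limit cycle. A cycle with a Schur stable monodromy matrix can be stabilized by a time-varying law [1]. It can also be stabilized by a min-switching law that depends on the state alone [2].

A delay in the switching signal is usually compensated by prediction [3], as it is for switched systems with a continuous input [4]. Results without compensation bound the delay or the sampling interval [5], [6]. Such bounds look unavoidable. For instance, proportional feedback with delay $h$ cannot stabilize a scalar plant whose multiplier is $1+1/h$ or more [7]. Controller memory was shown to be unnecessary in [8], but for a continuous input, external switching and no delay.

Recently, Portilla, Albea and Seuret [9] obtained robust stabilization conditions for uncertain switched affine systems with a unit delay. Their predictor uses the value of the delay and a stored index of the cycle. A stored index could also be used to count through the cycle, and such a counter works for every delay. This suggests a question: *can a law that stores nothing be indifferent to the length of the delay as well?*

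We answer this question for the two classes described in the abstract. In both, the only obstruction is arithmetic. One law and one uncertainty margin serve an entire residue class of delays modulo the period, and no larger set. With two stable modes, the law can be an ordinary min-switching law with finitely many centres. We know of no earlier result of this kind for an unbounded set of delays. The result concerns existence: the margin is not optimized, and the transients can be long.

Several ingredients are borrowed. A long delay line is viewed as a spatially extended system, as in [10]. Recovery from arbitrary configurations, with an arithmetic condition breaking the symmetry of a ring, comes from distributed computing [11], [12]. Removing a defect by letting a fast front overtake a slow one goes back to [13]. The genericity lemma is in the spirit of the transversality method [14].

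**Notation:** $|\cdot|$ is the Euclidean norm, the length of a word or the cardinality of a set, and $\|x\|_P=\sqrt{x^\top Px}$. The modes form the set $\mathbb K=\{1,\dots,K\}$, $K\ge2$, and $f_j(x)=\bar A_jx+\bar B_j$. For a word $v=v_1\cdots v_m$, we write $f_v=f_{v_m}\circ\dots\circ f_{v_1}$ and denote its linear part by $\bar A_v$. A *factor* is a block of consecutive letters. A *past* is a left-infinite word $\omega=\cdots\omega_{-2}\omega_{-1}$. The shift on $\mathbb K^{\mathbb Z}$ is $(S\sigma)_k=\sigma_{k+1}$. Constants $C$ may change from line to line, but never depend on the delay, on $\varepsilon$ or on the solution.

## II. Problem formulation

### A. Uncertain switched affine systems with input delay

Consider the closed loop

$$
x_{k+1}=(\bar A_{\sigma_k}+\delta A_k)x_k+\bar B_{\sigma_k}+\delta B_k,\qquad \sigma_{k+h}=\kappa(y_k). \tag{1}
$$

Here $x_k\in\mathbb R^n$ is the state, $y_k$ is its measurement, $h\in\mathbb N=\{0,1,\dots\}$ is a constant delay, and $\kappa:\mathbb R^n\to\mathbb K$ is the switching law. The initial data $x_0,\sigma_0,\dots,\sigma_{h-1}$ are arbitrary.

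An *$\varepsilon$-solution* is a solution of (1) such that, for all $k$,

$$
\|[\delta A_k\ \ \delta B_k]\|\le\varepsilon,\qquad |y_k-x_k|\le\varepsilon(1+|x_k|).
$$

This covers the time-varying polytopic uncertainties of [9] whose vertices have norm at most $\varepsilon$. For $\varepsilon\le1/2$ we have $1+|x_k|\le2(1+|y_k|)$, and hence

$$
|y_{k+1}-f_{\sigma_k}(y_k)|\le C\varepsilon(1+|y_k|). \tag{2}
$$

### B. Robust limit cycles

A *cycle* is a periodic sequence $\nu\in\mathbb K^{\mathbb Z}$. If its minimal period is $N$, it is called *Schur* when $\bar A_{\nu(1)\cdots\nu(N)}$ is Schur stable. In that case there are $N$-periodic vectors $\rho_l$ and matrices $P_l\succ0$ such that [1], [2]

$$
\rho_{l+1}=f_{\nu(l)}(\rho_l),\qquad \bar A_{\nu(l)}^\top P_{l+1}\bar A_{\nu(l)}\prec P_l .
$$

**Definition 1.** A solution *locks on* $\nu$ at time $k_0$ if there is $s$ such that $\sigma_k=\nu(k+s)$ for all $k\ge k_0$.

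Locking on a Schur cycle implies convergence to a robust limit cycle in the sense of [2], [9]. Indeed, for some $\alpha<1$, the quantity $V_k=\|x_k-\rho_{k+s}\|_{P_{k+s}}$ satisfies

$$
V_{k+1}\le\alpha V_k+C\varepsilon(1+V_k),\qquad k\ge k_0. \tag{3}
$$

Thus, for small $\varepsilon$, there are ellipsoids $\mathcal L_l=\{x:\|x-\rho_l\|_{P_l}\le C\varepsilon\}$ such that every admissible perturbation of $f_{\nu(l)}$ maps $\mathcal L_l$ into $\mathcal L_{l+1}$. These ellipsoids attract locked solutions exponentially.

**Assumption 1.** The cycles $\nu_1,\dots,\nu_M$ are Schur, have minimal periods $N_i\ge2$, and are not shifts of one another.

Cycles of period one are left out because a constant law enforces them.

### C. The two classes of systems

For $\mathcal W\subset\mathbb K^\ell$, let $\Sigma(\mathcal W)$ be the set of pasts whose factors of length $\ell$ all belong to $\mathcal W$. It is compact in the product topology. Suppose that

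$$
|\mathcal W|^2\max_{v\in\mathcal W}\|\bar A_v\|<1. \tag{4}
$$

Then the nominal state produced by a past,

$$
\pi(\omega)=\bar B_{\omega_{-1}}+\bar A_{\omega_{-1}}\bar B_{\omega_{-2}}+\bar A_{\omega_{-1}}\bar A_{\omega_{-2}}\bar B_{\omega_{-3}}+\cdots,
$$

is well defined and continuous on $\Sigma(\mathcal W)$. Moreover, $\pi(\omega u)=f_u(\pi(\omega))$ for every finite word $u$.

**Definition 2.** The nominal system is *legible* if, for every $\ell$, every $\mathcal W\subset\mathbb K^\ell$ satisfying (4), all $\omega,\omega'\in\Sigma(\mathcal W)$ and every finite, possibly empty, word $u$,

$$
\pi(\omega u)=\pi(\omega')\ \Longrightarrow\ \omega u=\omega'.
$$

Lemma 2 will show that Lebesgue almost every system is legible.

**Assumption 2.** One of the following holds.

- **(a)** The system is legible, and $\bar A_1$ and $\bar A_2$ are Schur stable.
- **(b)** The matrices $\bar A_j$ are invertible and $\|[\bar A_j\ \ \bar B_j]-[a_jg_j^\top\ \ b_j]\|<\gamma$ for all $j$. Here $a_j,g_j,b_j\in\mathbb R^n$ satisfy $g_i^\top a_j\ne0$ for all $i,j$, and $a_i,a_j,b_i-b_j$ are linearly independent for $i\ne j$. The constant $\gamma>0$ depends only on these vectors and is fixed in the proof of Lemma 3.

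Case (a) does not require stability under arbitrary switching. Case (b) requires $n\ge3$ and allows every mode to be unstable.

### D. Control objective

Let $\mathcal H_1,\dots,\mathcal H_M\subset\mathbb N$ be nonempty, possibly infinite, sets of delays. The objective is the following.

> **(O)** Find one law $\kappa$ and one $\varepsilon>0$ such that, for every $i$ and every $h\in\mathcal H_i$, every $\varepsilon$-solution of (1) locks on $\nu_i$.

**Proposition 1.** Under Assumption 1, if (O) is solvable, then

$$
h\equiv h'\pmod{N_i}\iff i=i',\qquad\text{for all } i,i',\ h\in\mathcal H_i,\ h'\in\mathcal H_{i'}. \tag{5}
$$

*Proof.* Fix $h\in\mathcal H_i$, and let $(\rho_l)$ be the limit cycle of $\nu_i$. Take $\delta A_k=0$ and $\delta B_k=0$. Let $y_k$ be the point $\rho_l$ nearest to $x_k$ when this point is within $\varepsilon$, and let $y_k=x_k$ otherwise. This solution locks, so $y_k=\rho_{k+s}$ for large $k$. Therefore

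$$
\kappa(\rho_l)=\nu_i(l+h)\quad\text{for all } l.
$$

If also $h'\in\mathcal H_i$, then $S^h\nu_i=S^{h'}\nu_i$, so $N_i$ divides $h-h'$. Conversely, if $h'\equiv h\pmod{N_i}$, the nominal limit cycle of $\nu_i$ solves (1) with delay $h'$. It does not lock on any other $\nu_{i'}$. ∎

## III. Memoryless control design

We first construct a rule that acts on a fixed number of past modes. We then show that $\kappa$ can recover these modes from the state. Throughout, fix $h_i\in\mathcal H_i$ for each $i$.

### A. Definition of a rule on past modes

**Patterns.** Let $Q>\max_iN_i$ be a large even common multiple of the $N_i$. Choose cycles $\eta_c$, $c\in\mathbb Z_Q$, of minimal period $Q$, none a shift of another. Each has three letters $2$ per period and the letter $1$ elsewhere. This is possible because there are about $Q^2/6$ such cycles up to shift. In case (a), take $Q$ so large that all of them are Schur.

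The *patterns* are the following $Q$-periodic sequences. Each pattern $e$ has a *successor* $e^+$.

| Family | Members | Successor |
|---|---|---|
| passive, $\mathcal P_0$ | the constant sequences $1^{\mathbb Z}$ and $2^{\mathbb Z}$ | the other member |
| passive, $\mathcal P_i$ for $1\le i\le M$ | the shifts of $\nu_i$ | $S^{h_i}e$ |
| active | $(p,c):=S^p\eta_c$, with $p,c\in\mathbb Z_Q$ | $(p,c+1)$ |

Let $\mathcal P$ be the set of all patterns. Each active pattern has a *shadow* in each passive family:

$$
s_i(p,c)=S^{p+h_ic}\nu_i\quad(i\ge1),\qquad s_0(p,c)=\begin{cases}1^{\mathbb Z},& c\text{ even},\\ 2^{\mathbb Z},& c\text{ odd}.\end{cases}
$$

The map $s_i$ is onto $\mathcal P_i$ and commutes with the shift and the successor.

**Layouts.** A *layout* is a partition of $\mathbb Z$ into intervals, called *domains*, each labelled by a pattern. Adjacent domains with the same label are always merged. The boundary between labels $e$ on the left and $e'$ on the right is an *interface* $e|e'$. Its type is given below.

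| $e$ | $e'$ | Type |
|---|---|---|
| in $\mathcal P_i$ | active, $s_i(e')\ne e$ | anchor |
| active | passive | head |
| in $\mathcal P_i$ | active, $s_i(e')=e$ | tail |
| in $\mathcal P_i$ | in $\mathcal P_{i'}$ | passive $(i,i')$ |
| $(p,c)$ | $(p+q,c+\tau)$ | active $(q,\tau)$ |

Types are unchanged when both labels are shifted, or both are replaced by their successors. Anchors, heads and tails have *speeds* $0$, $Q$ and $2Q$, respectively. The remaining types receive pairwise distinct speeds among $3Q,4Q,\dots$. Let $V$ be the largest speed plus $Q$.

**The automaton.** For $\ell\ge V$, define $\psi:\mathbb K^{\mathbb Z}\to\mathbb K^{\mathbb Z}$ in three steps.

1. *Parse.* A *run* of $\sigma$ is a maximal interval, of length at least $2Q$, on which $\sigma$ agrees with a pattern. Distinct runs share fewer than $Q$ sites, because patterns are $Q$-periodic. Remove from each run the sites of any run that starts further left, and keep the trimmed runs of length at least $2\ell$. Attach each remaining gap of length at most $2\ell V$ to the run on its left, and label the longer gaps $1^{\mathbb Z}$. This gives a layout.

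2. *Insert.* At each interface $e|e'$ of passive type $(i,i)$, $i\ge0$, insert an active label whose shadow in $\mathcal P_i$ is $e'$. At each interface of active type with $s_i(e)=s_i(e')$ for some $i\ge1$, insert this common shadow, for the least such $i$. The new label takes the first $2\ell$ sites of the domain of $e'$. If that domain is shorter than $4\ell$, the new label takes all of it, and the old domain is deleted. All insertions are simultaneous.

3. *Write.* Move every interface to the right by its speed. On each resulting domain, with label $e$, set $(\psi\sigma)_k=e^+_k$.

To specify the active label in Step 2, fix for each passive $e$ an active $\lambda(e)$ with shadow $e$. If the domain of $e'$ starts at site $k$, use $S^{-k}\lambda(S^ke')$.

Each step is local and commutes with $S$. Hence there is a multiple $d$ of $Q$ such that $(\psi\sigma)_k$ depends only on the letters at distance less than $d$ from $k$. With $r=2d$, define

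$$
\phi(\sigma_{k-r}\cdots\sigma_{k-1}):=(\psi\sigma)_{k-d}. \tag{6}
$$

Domains have length at least $2\ell$ after Steps 1 and 2, and at least $\ell$ after Step 3. Also, $\psi e=e^+$ for every pattern $e$.

The next lemma excludes spurious periodic solutions for all the relevant delays at once.

**Lemma 1.** Let $\sigma$ be periodic and satisfy $\psi\sigma=S^h\sigma$, where $h\equiv h_i\pmod{N_i}$ for some $i\ge1$. Then $\sigma$ is a shift of some $\nu_{i'}$ with $h\equiv h_{i'}\pmod{N_{i'}}$.

*Proof.* We first describe how $\psi\sigma$ is parsed. A run of $\psi\sigma$ shares at least $Q$ sites with some written domain, so it carries that domain's pattern. The runs are therefore the written domains, extended by fewer than $Q$ sites on each side. After trimming, an interface of speed $v$ has moved, since Step 2, by an amount in $[v,v+Q)\subset[0,V)$.

A trimmed run shorter than $2\ell$ has lost at least one site, and a block of consecutive runs loses fewer than $V$ sites in total. Fewer than $V$ consecutive runs can thus be discarded, and every gap is attached to the run on its left.

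It follows that, between two parsings, the list of labels undergoes only insertions, deletions (with merging of equal neighbours) and the successor map. Call this passage a *round*.

Count domains and interfaces over a common period of $\sigma$ and the patterns. Since $\psi\sigma=S^h\sigma$, each count below has the same value before and after the round. If no operation can increase a count, then no operation decreases it, and conversely. We use this four times.

*(i) Weight.* Give weight $1$ to an interface between an active and a passive domain, and weight $2$ to any other. Insertions preserve the total weight. Deleting a block of consecutive domains replaces at least two interfaces by at most one. This strictly lowers the weight, except in one case where it preserves it: the block is a single domain, and its neighbours are of the opposite kind and have distinct labels. Hence all deletions are of this form, and no merging occurs.

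*(ii) Mismatches.* Call an interface a *mismatch* if one side is some $e\in\mathcal P_j$ and the other side is either in $\mathcal P_j$ or is active with shadow in $\mathcal P_j$ different from $e$. Every anchor is a mismatch. The operations act as follows.

- An active insertion replaces one mismatch by an anchor and a head that is not a mismatch.
- A passive insertion creates no mismatch.
- Deleting an active domain creates a mismatch only if its neighbours are distinct members of one family. One of its two interfaces was then already a mismatch.
- Deleting a passive domain creates no mismatch.

So no operation increases the number of mismatches. Deleting the passive domain on the left of an anchor would decrease it, and therefore does not occur.

*(iii) Anchors.* The active domain on the right of an anchor is not deleted either. In Step 2, a deleted domain has a newly created head or tail on its left. At parsing, only domains that have shrunk are deleted, whereas this one has grown, because anchors are the slowest interfaces. Thus no anchor is destroyed, so none is created. In particular, no active domain is inserted.

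*(iv) Domains.* By (iii), the number of active domains cannot increase, so no active domain is deleted. Step 2 deletes a passive domain only after an active insertion, so it deletes none. By (i) and (ii), a passive domain deleted at parsing would have a head on its left and a tail on its right. Such a domain grows. Hence no domain is deleted, and so none is inserted.

Suppose now that the layout of $\sigma$ has interfaces. Since $\psi^t\sigma=S^{th}\sigma$, the conclusions above hold in every round, and each interface persists with a fixed speed. If two consecutive speeds differed, the domain between them would grow in every round or shrink in every round. This is impossible, as its length is positive and bounded by the period. All interfaces therefore have the same type.

An anchor, a head, a tail or a passive type $(j,j')$ with $j\ne j'$ cannot follow itself. A passive type $(j,j)$ would cause an insertion. So the common type is an active type $(q,\tau)$, and the successive labels are

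$$
(p_j,c_j)=(p_0+jq,\ c_0+j\tau),\qquad j\in\mathbb Z.
$$

The labels of $\psi\sigma$ are $(p_j,c_j+1)$, and those of $S^h\sigma$ are $(p_j+h,c_j)$. These lists agree up to a translation $m$ of the index. Hence, in $\mathbb Z_Q$,

$$
m\tau=1,\qquad mq=-h,\qquad\text{so that}\qquad q=m\tau q=-h\tau .
$$

Reducing modulo $N_i$ gives $q+h_i\tau\equiv0$. Adjacent labels then have the same shadow in $\mathcal P_i$, which causes an insertion. This contradicts (iv).

The layout therefore has a single label $e$. Then $\sigma=S^{-h}e^+$ is a pattern, so $\sigma=e$ and $e^+=S^he$. This identity fails for active patterns and on $\mathcal P_0$. On $\mathcal P_{i'}$, $i'\ge1$, it means that $h\equiv h_{i'}\pmod{N_{i'}}$. ∎

### B. Recovering past modes from the state

Different pasts can produce the same state, so (6) cannot in general be evaluated from $y_k$. Legibility removes this ambiguity on small sets of pasts.

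**Lemma 2.** Lebesgue almost every system $(\bar A_j,\bar B_j)_{j\in\mathbb K}$ is legible.

*Proof.* We may assume that the $\bar A_j$ are invertible and that the $\bar B_j$ have distinct first coordinates. Common last letters can then be cancelled in $\pi(\omega u)=\pi(\omega')$. It suffices to exclude this equality when the last letters differ.

There are countably many pairs $(\mathcal W,u)$, so fix one. By compactness, the bad systems form a relatively closed subset of the open set defined by (4). Replace every $\bar A_j$ by $t\bar A_j$, so that (4) becomes $|t|<t_*$. By Fubini's theorem, it is enough to show that the bad values $t\in[0,t_0]$ form a null set for each $t_0<t_*$.

Fix $t_1\in(t_0,t_*)$ and put $\theta=t_1^\ell\max_{v\in\mathcal W}\|\bar A_v\|$, so that $|\mathcal W|^2\theta<1$. Let $\Delta(t)$ be the first coordinate of $\pi(\omega u)-\pi(\omega')$. These functions are holomorphic and uniformly bounded on $|t|\le t_1$, and $\Delta(0)\ne0$.

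Group the pairs $(\omega,\omega')$ according to their last $m\ell$ letters. There are at most $|\mathcal W|^{2m}$ groups. Within a group, the functions differ by $O(\theta^m)$. By Cauchy's estimates, so do their derivatives of any fixed order on $[0,t_0]$.

Every zero of $\Delta$ is a simple zero of some $\Delta^{(k)}$, $k\ge0$. Fix $k$ and a rational $c>0$, and consider the values $t$ at which some $\Delta$ satisfies $\Delta^{(k)}(t)=0$ and $|\Delta^{(k+1)}(t)|\ge c$. For large $m$, a fixed representative $\Delta_0$ of its group satisfies

$$
|\Delta_0^{(k)}(t)|=O(\theta^m),\qquad |\Delta_0^{(k+1)}(t)|\ge c/2 .
$$

The derivatives $\Delta_0^{(k+2)}$ are uniformly bounded. Hence $[0,t_0]$ splits into a fixed number of intervals on which $\Delta_0^{(k+1)}$ varies by less than $c/4$. On each of them, the displayed conditions define a set of measure $O(\theta^m)$. Summing over the groups gives $O((|\mathcal W|^2\theta)^m)$, which tends to zero. A countable union over $k$ and $c$ concludes the proof. ∎

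We now construct a law whose output stays in a small set of pasts even when it misreads the state. Once this output reaches the plant, the readings become correct.

**Lemma 3.** Under Assumptions 1 and 2, and for $\ell$ large enough, there are $\kappa$ and $\varepsilon>0$, both independent of $h$, such that every $\varepsilon$-solution of (1), for any $h\in\mathbb N$, satisfies

$$
\sigma_{k+h}=\phi(\sigma_{k-r}\cdots\sigma_{k-1})\qquad\text{for all } k\ge C\big(1+h+\log(1+|x_0|)\big). \tag{7}
$$

*Proof in case (a).* Let $\mathcal W$ consist of the words of length $\ell$ of the form $1\cdots1\,v\,1\cdots1$, where $v$ is a factor of some $\psi\sigma$. Any of the three parts may be empty. The word $v$ meets at most two written domains, so

$$
|\mathcal W|\le|\mathcal P|^2(\ell+1)^3 .
$$

Each word of $\mathcal W$ is made of at most four factors of patterns, and all patterns are Schur. Since $\mathcal P$ does not depend on $\ell$, the maximum in (4) decays exponentially in $\ell$. Fix $\ell$ so that (4) holds, and write $\Sigma=\Sigma(\mathcal W)$.

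Choose $\beta\in(0,1)$ with $\|\bar A_v\|\le\beta^\ell$ on $\mathcal W$. For $\omega\in\Sigma$, define the norm

$$
|z|_\omega=\sup\{\beta^{-|v|}|\bar A_vz|:\ \omega v\in\Sigma\},
$$

where $v$ may be empty. Then $|z|\le|z|_\omega\le C|z|$, and $|\bar A_jz|_{\omega j}\le\beta|z|_\omega$ whenever $\omega j\in\Sigma$. Put

$$
U_\omega=\{y:|y-\pi(\omega)|_\omega\le\delta\},\qquad U=\bigcup_{\omega\in\Sigma}U_\omega .
$$

By legibility, $\pi$ is injective on the compact set $\Sigma$. For small $\delta$, the sets $U_\omega$ and $U_{\omega'}$ can therefore meet only if $\omega$ and $\omega'$ have the same last $r$ letters. So we may define

$$
\kappa(y)=\begin{cases}\phi(\omega_{-r}\cdots\omega_{-1}),& y\in U_\omega,\ \omega\in\Sigma,\\ 1,& y\notin U.\end{cases} \tag{8}
$$

Let $\omega\in\Sigma$ be any past, not necessarily the true one. Two facts hold when $\delta$, and then $\varepsilon$, are small enough.

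First, suppose that $\omega\sigma_k\in\Sigma$. Let $D=|y_k-\pi(\omega)|_\omega$ and $D'=|y_{k+1}-\pi(\omega\sigma_k)|_{\omega\sigma_k}$. By (2),

$$
D'\le\beta D+C\varepsilon(1+D)\le\tfrac{1+\beta}{2}D+\tfrac{1-\beta}{4}\delta . \tag{9}
$$

In particular, $y_k\in U_\omega$ implies $y_{k+1}\in U_{\omega\sigma_k}$.

Second, suppose that $y_k\in U_\omega$ and $\omega\sigma_k\notin\Sigma$. Then $y_{k+1},\dots,y_{k+\ell}$ all lie outside $U$. To see this, note that

$$
E=\{\omega'ju:\ \omega'\in\Sigma,\ \omega'j\notin\Sigma,\ |u|<\ell\}
$$

is compact and disjoint from $\Sigma$. By legibility, $\pi(E)$ is at a positive distance from $\pi(\Sigma)$. By (2), the $\ell$ measurements lie within $C(\delta+\varepsilon)$ of $\pi(E)$, with $C$ independent of $\delta$.

These facts describe the output $(\kappa(y_k))_{k\ge0}$ for an arbitrary switching signal. Once a measurement enters some $U_\omega$, the output consists of the successive values of $\phi$ along $\omega\sigma_k\sigma_{k+1}\cdots$, for as long as this past remains in $\Sigma$. If it leaves $\Sigma$, at least $\ell$ letters $1$ follow. The output thus consists of factors of images of $\psi$, separated by at least $\ell$ letters $1$.

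Since the output is $\sigma_h\sigma_{h+1}\cdots$, we obtain

$$
\omega^k:=\cdots111\,\sigma_h\cdots\sigma_{k-1}\in\Sigma\qquad\text{for all }k\ge h .
$$

Apply (9) along $\omega^k$, starting from $1+|y_h|\le C^{h+1}(1+|x_0|)$. It gives $y_k\in U_{\omega^k}$ for all $k\ge C(1+h+\log(1+|x_0|))$, and (7) follows.

*Proof in case (b).* Fix any $\ell\ge V$. Let $\Lambda_j=b_j+\mathbb Ra_j$ and

$$
X_j=\{y:\operatorname{dist}(y,\Lambda_j)\le\beta(1+|y|)\},\qquad X=\bigcup_jX_j .
$$

The lines $\Lambda_j$ are pairwise skew. For small $\beta>0$, the sets $X_j$ therefore have disjoint closures in the projective space $\mathbb{RP}^n\supset\mathbb R^n$. Since $g_j^\top a_i\neq0$, for small $\beta$ there is also $c_0>0$ such that

$$
1+|b_j+a_jg_j^\top y|\ge c_0(1+|y|)\qquad\text{for all } y\in X,\ j\in\mathbb K.
$$

Fix $\gamma>0$ with $2\gamma/\beta\le\min(1/2,\,c_0-2\gamma)$.

For small $\varepsilon$ and $j=\sigma_k$, inequality (2) gives

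$$
|y_{k+1}-b_j-a_jg_j^\top y_k|\le2\gamma(1+|y_k|).
$$

If $y_{k+1}\notin X_j$, it follows that $1+|y_{k+1}|<(2\gamma/\beta)(1+|y_k|)$. This is impossible when $y_k\in X$, and otherwise it at least halves $1+|y_k|$. So, for any switching signal, the measurements enter $X$ within $C(1+\log(1+|x_0|))$ steps and remain there. The same argument shows that $f_j(X)\subset X_j$.

Each $f_j$ extends to a homeomorphism of $\mathbb{RP}^n$. Cancelling common last letters, we see that the sets $f_u(X)$, $u\in\mathbb K^r$, have pairwise disjoint closures. Choose disjoint neighbourhoods of these closures. Set $\kappa=\phi(u)$ on the neighbourhood associated with $u$, and $\kappa=1$ elsewhere.

If $y_{k-r}\in X$ and $u=\sigma_{k-r}\cdots\sigma_{k-1}$, then (2) and the invertibility of $f_u$ give

$$
|y_k-f_u(y_{k-r})|\le C\varepsilon\,(1+|f_u(y_{k-r})|).
$$

Thus $y_k$ is at projective distance $O(\varepsilon)$ from $f_u(X)$. For small $\varepsilon$, we get $\kappa(y_k)=\phi(u)$. ∎

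### C. Main result

**Theorem 1.** Under Assumptions 1 and 2, objective (O) is solvable if and only if (5) holds. When it does, the law can be chosen with the following properties.

1. Every $\varepsilon$-solution with $h\in\mathcal H_i$ locks on $\nu_i$ by time $C(K^h+\log(1+|x_0|))$. It then converges exponentially to a robust limit cycle of radius at most $C\varepsilon$.
2. The law is constant near each point of the nominal limit cycles.
3. In case (a), it is a min-switching law. That is, there are finitely many centres $z_m\in\mathbb R^n$ and modes $j_m$ such that

$$
\kappa(y)=j_{m^*},\qquad m^*\in\operatorname*{argmin}_m|y-z_m|^2 . \tag{10}
$$

Assumption 2 holds for almost every system with at least two Schur stable modes.

*Proof.* Necessity is Proposition 1. The last sentence follows from Lemma 2 after renumbering the modes.

Assume (5), take $\kappa$ and $\varepsilon$ from Lemma 3, and let $h\in\mathcal H_i$. Recurrence (7) determines each mode from the preceding $h+r$ modes. The switching signal is therefore periodic after at most $K^{h+r}$ further steps. Let $\tilde\sigma\in\mathbb K^{\mathbb Z}$ be its periodic extension. By (6) and (7),

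$$
\psi\tilde\sigma=S^{h+d}\tilde\sigma .
$$

Every $N_{i'}$ divides $d$, and $h\equiv h_i\pmod{N_i}$ by (5). By Lemma 1, $\tilde\sigma$ is a shift of some $\nu_{i'}$ with $h\equiv h_{i'}\pmod{N_{i'}}$. Condition (5) forces $i'=i$. After reducing $\varepsilon$ if necessary, (3) gives property 1.

In case (a), the pasts of $\nu_i$ belong to $\Sigma$, so each $\rho_l$ is the centre of some $U_\omega$. In case (b), the nominal periodic trajectory lies in $X$, so each $\rho_l$ belongs to some $f_u(X)$. This proves property 2.

For property 3, take a cube containing the closure of $U$ in its interior. Let the $z_m$ be the points of a fine regular grid of this cube, including its boundary, and let $j_m$ be the value of (8) at $z_m$. Outside the cube, the nearest centres are on the boundary, so (8) and (10) both select mode $1$. Inside, (10) equals (8) with an additional measurement error of at most $\varepsilon/2$. Every $\varepsilon/2$-solution for (10) is thus an $\varepsilon$-solution for (8). Property 2 is preserved if the grid is fine enough. ∎

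**Corollary 1.** Let Assumption 2 hold.

1. Let $\nu$ be a Schur cycle of minimal period $N\ge2$. One memoryless law robustly enforces $\nu$ for all delays in a set $\mathcal H$, with a common margin, if and only if $\mathcal H$ lies in one residue class modulo $N$.
2. If the cycles $(1,2)$, $(1,1,2,2)$ and $(1,1,1,2)$ are Schur, then one memoryless law gives global convergence to a robust limit cycle for **every** $h\in\mathbb N$, with a common margin.

*Proof.* The first statement is the case $M=1$. For the second, assign the three cycles to $2\mathbb N+1$, $4\mathbb N$ and $4\mathbb N+2$, respectively. These sets satisfy (5). ∎

**Remark 1.** Long transients cannot be avoided. Suppose that the matrices $\bar A_j$ are exponentially stable under arbitrary switching, and let $\kappa$ be any solution of (O). Take the nominal dynamics, $x_0=0$ and constant initial modes. There is $r_0$, independent of $h$, such that $r_0$ consecutive uses of one mode bring the state within $\varepsilon$ of that mode's equilibrium. The measurement may then equal the equilibrium. A constant stretch of length $L$ thus produces another of length at least $L-r_0$, at least $h$ steps later. For $h\in\mathcal H_i$, locking cannot occur before time $h\lfloor(h-N_i)/r_0\rfloor$. We do not close the gap between this quadratic bound and the exponential bound of Theorem 1.

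## IV. Illustrative examples

### A. A law designed for one delay

Consider $f_1(x)=x/4-1$, $f_2(x)=x/4+1$ and the cycle $(1,2)$. Let $\kappa=2$ on $(-\infty,-1)\cup(3/4,5/4)$ and $\kappa=1$ elsewhere. After a transient, the nominal closed loop selects mode $2$ exactly when the last three modes, oldest first, are $111$, $211$, $212$ or $122$.

For $h=1$, inspection of the sixteen words of length four shows that every nominal solution locks on $(1,2)$. For $h=3$, however, the periodic signal $(2,1,1)$ is also a solution. A law that works for one delay can therefore fail within the same residue class.

This system is legible, because $f_1$ and $f_2$ map $[-4/3,4/3]$ into disjoint subintervals. Theorem 1 provides a min-switching law that enforces $(1,2)$ for all odd delays. By Proposition 1, no robust memoryless law enforces it for both $h=1$ and $h=2$.

### B. Two unstable modes and every delay

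For small $\mu>0$, consider

$$
\bar A_1=\begin{bmatrix}2&\frac14&0\\0&0&0\\0&0&0\end{bmatrix}+\mu I,\qquad
\bar A_2=\begin{bmatrix}0&0&0\\ \frac14&2&0\\0&0&0\end{bmatrix}+\mu I,\qquad
\bar B_1=0,\qquad \bar B_2=\begin{bmatrix}0\\0\\1\end{bmatrix}.
$$

Both modes have the unstable eigenvalue $2+\mu$. Assumption 2(b) holds with $a_1,a_2$ the first two coordinate vectors, $g_1^\top=[2\ \ \frac14\ \ 0]$, $g_2^\top=[\frac14\ \ 2\ \ 0]$ and $b_j=\bar B_j$.

At $\mu=0$, the nonzero eigenvalue of a monodromy matrix is a product with a factor $2$ for each repetition of a mode and a factor $1/4$ for each change. For the three cycles of Corollary 1, it equals $1/16$, $1/4$ and $1/4$. These cycles are therefore Schur for small $\mu$.

Hence a single static law brings this system to a robust limit cycle from every initial condition, whatever the constant delay. Neither the uncertainty margin nor the ultimate bound depends on the delay.

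## V. Conclusions

We studied memoryless switching laws under constant input delays of unbounded length. For almost every system with two stable modes, and for an open class whose modes may all be unstable, congruence condition (5) decides exactly which Schur cycles one law can enforce for which delays. In these classes, a prescribed cycle requires neither prediction nor any knowledge of the delay beyond its residue modulo the period. It remains open whether the same holds for almost every system with fewer than two stable modes, and whether locking can be achieved in time $O(h^2)$.

## References

[1] L. N. Egidio, H. R. Daiha and G. S. Deaecto, "Global asymptotic stability of limit cycle and $H_2/H_\infty$ performance of discrete-time switched affine systems," *Automatica*, 2020.

[2] M. Serieye, C. Albea, A. Seuret and M. Jungers, "Attractors and limit cycles of discrete-time switching affine systems: nominal and uncertain cases," *Automatica*, 2023.

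[3] G. Portilla, C. Albea and A. Seuret, "Predictive control design for discrete switched affine systems subject to a constant input delay," *IEEE Control Systems Letters*, 2024.

[4] A. Katsanikakis, N. Bekiaris-Liberis and D. Bresch-Pietri, "Predictor-feedback stabilization of linear switched systems with state-dependent switching and input delay," arXiv:2603.20027, 2026.

[5] L. Vu and K. A. Morgansen, "Stability of time-delay feedback switched linear systems," *IEEE Trans. Automatic Control*, 2010.

[6] L. Hetel and E. Fridman, "Robust sampled-data control of switched affine systems," *IEEE Trans. Automatic Control*, 2013.

[7] J. C. Claussen, "Stability borders of feedback control of delayed measured systems," arXiv:nlin/0204031.

[8] T. Alves Lima, M. Della Rossa and A. Girard, "Feedback stabilization of switched systems: memory is not needed," arXiv:2605.19709, 2026.

[9] G. Portilla, C. Albea and A. Seuret, "Robust stabilization of time-delay discrete switched affine systems via a predictive switching control law," arXiv preprint, July 2026.

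[10] F. T. Arecchi, G. Giacomelli, A. Lapucci and R. Meucci, "Two-dimensional representation of a delayed dynamical system," *Physical Review A*, 1992.

[11] E. W. Dijkstra, "Self-stabilizing systems in spite of distributed control," *Communications of the ACM*, 1974.

[12] G. Itkis, C. Lin and J. Simon, "Deterministic, constant space, self-stabilizing leader election on uniform rings," *Workshop on Distributed Algorithms*, 1995.

[13] P. Gács, G. L. Kurdyumov and L. A. Levin, "One-dimensional uniform arrays that wash out finite islands," *Problems of Information Transmission*, 1978.

[14] M. Pollicott and K. Simon, "The Hausdorff dimension of $\lambda$-expansions with deleted digits," *Trans. American Mathematical Society*, 1995.
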